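# Diluted Hopfield Networks as Long-Term Memories: Capacity $2/\pi$ for Exponentially Long Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetrically diluted Hopfield network of Derrida, Gardner and Zippelius is a standard solvable model of associative memory. With $C$ synapses per neuron and $C$ large, it is predicted to store $(2/\pi)C$ patterns. However, the solution sends the number of neurons $N$ to infinity before the time. It stops applying once signals travel around loops, which takes at most $O(\log N)$ time, so it does not show that a finite network keeps its memories. We prove that the solution remains accurate up to time $e^{cN}$, for every large fixed $C$, at every temperature and every non-critical load. This includes Hopfield's zero-temperature asynchronous rule, for which the sharp threshold is $2/\pi$. We also prove that recall is chaotic throughout this period: two runs that recall the same pattern stay at an explicit positive distance. The network has no energy function and its trajectories do not contract. We show instead that the expected future state contracts, in a suitable norm and uniformly in $N$.

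## 1 Introduction

An associative memory should move from a corrupted cue to a stored pattern and then stay there. In the symmetric Hopfield network [1], an energy function explains why the state stays. Real neural circuits are sparse and directed, and have no such function. Derrida, Gardner and Zippelius (DGZ) [2] introduced the basic model of this situation, in which each directed Hebbian synapse is kept independently with a small probability. They derived a closed equation for the overlap with a pattern and obtained the capacity $2/\pi$.

Their derivation needs the inputs of a neuron to have disjoint histories. This holds only while the history of the neuron is a tree, hence for at most logarithmic time. The capacity $2/\pi$ therefore describes the limit $N\to\infty$ followed by $t\to\infty$. Whether it describes a finite network that runs for a long time has, to our knowledge, remained open. The usual tools do not apply. The dynamics is neither reversible nor monotone, and at zero temperature nearby trajectories separate.

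In this paper we resolve the question for asynchronous updates. Below capacity, a random cue with any positive overlap leads to recall that lasts exponentially long. Above capacity, the overlap decays and does not return on that time scale.

## 2 Related Works

Rigorous capacity bounds with a linear number of patterns rest on energy barriers, both for the complete graph [3] and for symmetric dilution [4]. Their constants are not sharp. Results on error-free retrieval on graphs [5, 6] store a number of patterns of order $C/\log N$, so they say nothing at bounded average degree. Recent constructions of asymmetric networks with long limit cycles [7] use designed weights.

For random asymmetric networks, sharp predictions come from dynamical mean-field theory [2, 8, 9, 10]. This theory fixes the time horizon before letting $N\to\infty$, a restriction stated explicitly in [9]. We know of no earlier proof of the DGZ threshold beyond the tree-like time scale.

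We use several known ideas. The Gaussian closure for local magnetizations is due to Mézard and Sakellariou [11]. Conditioning a Gaussian matrix on earlier iterates, and building an approximate fixed point in this way, come from Bolthausen [12]. Our comparison of sparse and Gaussian matrices adapts the interpolation of Dembo, Montanari and Sen [13]. Gao et al. [14] exchange the depth and width limits of weight-tied networks through a contraction that is uniform in the width. Their contraction comes from a small operator norm. Ours is local, concerns expectations, and uses a norm of the type introduced by Rota and Strang [15].

## 3 Preliminary and Overview of Results

Fix a load $\alpha>0$ and an inverse temperature $\beta\in(0,\infty]$. Let $P=\lfloor\alpha C\rfloor$, and let $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ be independent and uniform. Let $A_{ij}$, for ordered pairs $i\ne j$, be independent Bernoulli$(C/N)$ variables, and let $A_{ii}=0$. The weights are
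$$J_{ij}=\frac{A_{ij}Q_{ij}}{C},\qquad Q_{ij}=\sum_{\mu=1}^P\xi^\mu_i\xi^\mu_j .$$
Put $\phi(h)=\tanh(\beta h)$. For $\beta=\infty$ this means $\operatorname{sign}(h)$, with $\operatorname{sign}(0)=0$. Each neuron has a rate-one Poisson clock. When clock $i$ rings, $\sigma_i$ is redrawn from $\{\pm1\}$ with mean $\phi((J\sigma)_i)$.

Write $\xi=\xi^1$. A *cue* of quality $m_0\in(0,1]$ is obtained by flipping each entry of $\xi$ independently with probability $(1-m_0)/2$.

For vectors in $\mathbb R^N$ we use $\langle x,y\rangle=\frac1N\sum_ix_iy_i$ and $|x|^2=\langle x,x\rangle$. The symbol $\|\cdot\|$ denotes the ordinary Euclidean or operator norm. "For large $C$" means for each fixed $C$ above a threshold that depends only on the parameters already chosen. "W.h.p." means with probability tending to one as $N\to\infty$. Constants $K$ may change from line to line and never depend on $C$ or $N$.

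Let $Z$ be standard normal and put $F(h,\Delta)=\mathbb E\,\phi(h+\sqrt\Delta Z)$. Primes denote derivatives in $h$. The DGZ equation is
$$\dot m=-m+F(m,\alpha),\qquad m(0)=m_0. \tag{1}$$
Let $\alpha_c(\beta)$ solve $F'(0,\alpha)=1$, with $\alpha_c=0$ for $\beta\le1$. The solution of (1) converges to a limit $m_*$, which is positive for $\alpha<\alpha_c$ and zero for $\alpha>\alpha_c$. At zero temperature, $F(m,\alpha)=\operatorname{erf}(m/\sqrt{2\alpha})$ and $\alpha_c=2/\pi$. **We assume $\alpha\ne\alpha_c(\beta)$ throughout.**

> *Q1: Does (1) still describe a finite network after its loops have become active?*

**Theorem 3.1 (Informal version of Theorem 4.1).** *For large $C$, the overlap follows (1) up to time $e^{cN}$.*

At zero temperature the only randomness is the order of updates. It has no effect at a fixed point, so the network might eventually freeze.

> *Q2: Does long recall end in a fixed point?*

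**Theorem 3.2 (Informal version of Theorem 4.2).** *No fixed point is reached by time $e^{cN}$, and independent runs keep a mutual overlap $q_*<1$.*

The two answers are proved together. Continued motion erases the details of the past, which keeps the expected future state near one vector. Staying near that vector in turn keeps the network moving.

## 4 Main Results

### 4.1 The Scalar Maps

For $|w|\le v$, let
$$R(a,b;v,w)=\mathbb E\,\phi(a+Z_1)\phi(b+Z_2),$$
where $(Z_1,Z_2)$ is centered Gaussian with variances $\alpha v$ and covariance $\alpha w$. Put $g(q)=R(m_*,m_*;1,q)$. The following facts are proved in Appendix B.

**Lemma 4.1.**

1. *$U:=F'(m_*,\alpha)<1$.*
2. *$w\mapsto R(a,a;v,w)$ is nondecreasing and convex on $[0,v]$. For some $b_0>0$, we have $1-R(a,a;1,1-u)\ge b_0\sqrt u$ whenever $|a|\le1$ and $0\le u\le1$.*
3. *$g$ has a unique fixed point $q_*$ in $[0,1)$. Moreover $g(q)<q$ on $(q_*,1)$ and $\lambda:=g'(q_*)<1$. The sequence $q_0=m_*^2$, $q_{j+1}=g(q_j)$ is nondecreasing and tends to $q_*$.*

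Put $v_*=1-q_*$ and $H_*=m_*\zeta+\sqrt{\alpha q_*}Z$, where $\zeta$ is an independent random sign.

### 4.2 The Expected State as an Approximate Flow

Fix the network and an initial state $\sigma$. Expectations in this subsection are over the updates only. Let
$$y(t)=\mathbb E\sigma(t),\qquad f(t)=\phi(J\sigma(t)).$$
Let $\sigma^{(s)}$ be a copy of the process that shares all updates until time $s$ and uses independent ones afterwards. With $\mathcal F_s$ the history up to time $s$, define for $t\ge s$
$$D_s(t)=1-\mathbb E\big|\mathbb E[\sigma(t)\mid\mathcal F_s]\big|^2=1-\mathbb E\langle\sigma(t),\sigma^{(s)}(t)\rangle,$$
$$S_s(t)=1-\mathbb E\big|\mathbb E[f(t)\mid\mathcal F_s]\big|^2,$$
$$w_s(t)=\mathbb E\big|\mathbb E[\sigma(t)\mid\mathcal F_s]-y(t)\big|^2=1-|y(t)|^2-D_s(t).$$
Thus $D_s$ is the variance created after time $s$, and $w_s$ is the variance inherited from before time $s$.

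We have $\frac{d}{dt}\mathbb E[\sigma(t)\mid\mathcal F_s]=\mathbb E[f(t)-\sigma(t)\mid\mathcal F_s]$. Together with $2\langle a,b\rangle\le|a|^2+|b|^2$, this gives
$$\dot D_s\ge S_s-D_s,\qquad \dot w_s\le-w_s+1-S_s-|\mathbb Ef|^2. \tag{2}$$
Finally, define coordinatewise
$$\Phi(x)=F(Jx,\Delta(x)),\qquad\Delta(x)=\alpha\max\{1-|x|^2,\ v_*/2\}.$$

**Lemma 4.2.** *Fix $t_{\max}$ and $\eta>0$. For large $C$ there is $c>0$ such that, w.h.p., the following hold for every initial state and all $0\le s\le t\le t_{\max}$.*

*(a) If $1-|y(t)|^2\ge v_*/2$, then at time $t$, with $h=Jy$,*
$$|\dot y+y-\Phi(y)|\le\eta,\qquad\Big|1-S_s-\frac1N\sum_iR(h_i,h_i;1-|y|^2,w_s)\Big|\le\eta.$$

*(b) $D_{s+1}(s+2)\ge\frac1{30}\int_{s+1}^{s+2}S_s(u)\,du-\eta$.*

*(c) For any functions $\psi_i$ bounded by $4$, the average $\frac1N\sum_i\psi_i(\sigma_i(t),\sigma_i^{(s)}(t))$ is within $\eta$ of its mean with probability at least $1-e^{-cN}$.*

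The proof is in Appendix C. The lemma holds for every initial state, so we can apply it again after the state has become correlated with the graph.

### 4.3 A Trapping Region for the Flow

Call $x\in[-1,1]^N$ *$\delta$-typical* if

- $|\langle\xi,x\rangle-m_*|\le\delta$ and $\big||x|^2-q_*\big|\le\delta$, and
- the empirical law of the entries of $Jx$ is within $\delta$ of the law of $H_*$ in bounded-Lipschitz distance.

Let $x_0=m_*\xi$ and $x_{j+1}=\Phi(x_j)$.

**Lemma 4.3.** *For every $\delta>0$ there are $\varepsilon>0$ and integers $T,k_0$, with $q_*-q_T\le\varepsilon^2/4$, that have the following property. For each integer $k\ge k_0$ there is $\eta>0$ such that, for large $C$, w.h.p., every Lipschitz path $x:[0,k+1]\to[-1,1]^N$ with*
$$|x(0)-x_T|\le\varepsilon,\qquad|\dot x+x-\Phi(x)|\le\eta\ \text{ a.e.}$$
*stays $\delta$-typical, stays within $\delta$ of $x_T$, and satisfies $|x(k)-x_T|\le\varepsilon/2$.*

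The proof is in Appendix D. From now on we write $\bar x=x_T$.

### 4.4 Recall for Exponentially Long Times

Fix $\kappa\in(0,v_*/4)$ so small that
$$b_0\sqrt\kappa\ge200\kappa,\qquad20\kappa\le1-F(1,\alpha). \tag{3}$$
Given $\delta$, take $\varepsilon$ and $\bar x$ from Lemma 4.3. Given $k$, call a state *good* if the process started from it satisfies
$$|y(k)-\bar x|\le\varepsilon\qquad\text{and}\qquad D_k(k+1)\ge\kappa.$$

**Lemma 4.4.** *Let $\delta$ be small enough, and then $k$ large enough. For large $C$ there is $c>0$ such that, w.h.p., the following holds from every good state. We have $|y(t)-\bar x|\le\delta$ on $[k,2k]$, and $\sigma(k)$ is good with probability at least $1-e^{-cN}$.*

**Lemma 4.5.** *Fix $\delta>0$ and $m_0$, and let $k$ be large enough. For large $C$, the cue is good w.h.p. Also, for each fixed $t\le k$, we have $|\langle\xi,\sigma(t)\rangle-m(t)|\le\delta$ w.h.p.*

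These lemmas are proved in Appendices E and F. They give our main results, proved in Appendix G.

**Theorem 4.1.** *Fix $\beta\in(0,\infty]$, $\alpha\ne\alpha_c(\beta)$, $m_0\in(0,1]$ and $\omega>0$. There is $C_0$ such that for every $C\ge C_0$ there is $c>0$ for which the process started from the cue satisfies*
$$\lim_{N\to\infty}\mathbb P\Big(\sup_{0\le t\le e^{cN}}\big|\langle\xi,\sigma(t)\rangle-m(t)\big|\le\omega\Big)=1.$$
*In particular, at zero temperature the threshold for exponentially long recall is $\alpha=2/\pi$.*

Since $P$ does not depend on $N$, the conclusion holds for all $P$ patterns in the same network.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $\sigma,\tilde\sigma$ be two runs of the same network, with independent cues for $\xi$ and independent updates. There is $k$ such that, for large $C$ and some $c>0$, w.h.p.*
$$\sup_{k\le t\le e^{cN}}\big|\langle\sigma(t),\tilde\sigma(t)\rangle-q_*\big|\le\omega,$$
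*and neither run reaches an absorbing state by time $e^{cN}$.*

## 5 Conclusion and Future Work

The DGZ phase diagram describes finite asynchronous networks for exponentially long times, including at zero temperature. We do not treat the critical load, connectivity that grows with $N$, or cues that depend on the graph. Fully synchronous updates at zero temperature also remain open. That dynamics has no randomness apart from ties, so the mechanism behind Lemma 4.2(b) is absent.

## A Useful Mathematical Results

Let $\Xi$ be the $N\times P$ pattern matrix, so that $Q=\Xi\Xi^\top$. Since $P$ is fixed, the law of large numbers gives, w.h.p.,
$$\|Q\|\le2N,\qquad\Big\|\frac{Q\circ Q}{C}-\alpha\mathbf 1\mathbf 1^\top\Big\|\le\frac{4N}C,\qquad\frac1{N^2}\sum_{i,j}e^{Q_{ij}^2/(4P)}\le2. \tag{4}$$
Here $\circ$ is the entrywise product. For the middle bound, write $Q\circ Q=P\mathbf 1\mathbf 1^\top+2\sum_{\mu<\nu}(\xi^\mu\circ\xi^\nu)(\xi^\mu\circ\xi^\nu)^\top$. The vectors in this sum are asymptotically orthogonal.

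**Lemma A.1.** *For large $C$, w.h.p., for all $z\in[-1,1]^N$,*
$$\frac1N\sum_i|(Jz)_i|\le K,\qquad\frac1N\sum_i\Big|\sum_jJ_{ij}^2z_j-\alpha\langle\mathbf 1,z\rangle\Big|\le\frac K{\sqrt C},\qquad\frac1N\sum_{i,j}|J_{ij}|^3\le\frac K{\sqrt C}.$$

*Proof.* Condition on patterns satisfying (4). For $r\in\{1,2\}$, put $Y_{ij}=(|Q_{ij}|/\sqrt C)^r$. For sign vectors $a,z$,
$$\log\mathbb E\exp\Big(C^{(r-1)/2}\sum_{i,j}a_i(J_{ij}^r-\mathbb EJ_{ij}^r)z_j\Big)\le\frac CN\sum_{i,j}\Big(e^{Y_{ij}/\sqrt C}-1-\frac{Y_{ij}}{\sqrt C}\Big)\le KN.$$
A union bound over the $4^N$ pairs bounds the centered bilinear form by $KNC^{-(r-1)/2}$. By bilinearity the bound extends to the cubes. The means are controlled by (4), which gives the first two claims. The third follows from (4) and Chebyshev's inequality. ∎

Let $G$ have independent $\mathcal N(0,1/N)$ entries, and define the Gaussian comparison matrix
$$\hat J=Q/N+\sqrt\alpha\,G.$$
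An event in this model holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$ for all large $N$, where **$c>0$ does not depend on $P$**. The threshold on $N$ may depend on $P$. For example, $\|\hat J\|\le K$ w.o.p.

Put $\rho(u)=u^2/(1+u^2)$, and define a metric by $d(h,h')^2=\frac1N\sum_i\rho(h_i-h_i')$.

**Lemma A.2 (Transfer).** *Fix $n$ and $\eta>0$. Let $\Theta$ be a set, determined by $\Xi$, of tuples $(z_l,h_l)_{l\le n}$ with $z_l\in[-1,1]^N$ and $h_l\in\mathbb R^N$. Suppose that w.o.p. no tuple in $\Theta$ satisfies $d(h_l,\hat Jz_l)\le\eta$ for all $l$. Then for large $C$, w.h.p., no tuple in $\Theta$ satisfies $h_l=Jz_l$ for all $l$.*

*Proof.* By Lemma A.1, we may discard the tuples with $\frac1N\sum_i|h_{l,i}|>K$ for some $l$. Partition the rest by rounding every coordinate to a grid of small fixed mesh, and keep one tuple from each nonempty cell. Counting lattice points in an $\ell^1$ ball shows that this leaves a set $\Theta_0$ of size at most $e^{KN}$. For a matrix $M$ and a tuple $\vartheta$, define
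$$\ell_\vartheta(M)=N\sum_ld(h_l,Mz_l)^2,\qquad\mathcal Z=\sum_{\vartheta\in\Theta_0}e^{-\Lambda(\ell_\vartheta-\eta^2N/2)},\qquad\chi=\frac{\mathcal Z}{1+\mathcal Z}.$$
Choose the constant $\Lambda$ so that $\chi\le e^{-N}$ whenever every $\ell_\vartheta$ exceeds $\eta^2N$. The hypothesis gives $\mathbb E\chi(\hat J)\le e^{-cN}+e^{-N}$.

Let $J^u$ be defined like $J$, with all the $A_{ij}$ replaced by independent Poisson$(uC/N)$ variables. We can couple $J^1$ and $J$ so that w.h.p. they differ in $o(N)$ rows. By the first bound of Lemma A.1, if the mesh is small enough, an exact solution for $J$ then forces $\chi(J^1)\ge1/2$.

Condition on patterns satisfying (4), and interpolate:
$$M_u=J^u+(1-u)Q/N+\sqrt{(1-u)\alpha}\,G.$$
Let $\mathbf e_{ij}$ denote the matrix units. Poisson differentiation and Gaussian integration by parts give
$$\frac d{du}\mathbb E\chi(M_u)=\sum_{i,j}\mathbb E\Big[\frac CN\Big(\chi\big(M_u+\tfrac{Q_{ij}}C\mathbf e_{ij}\big)-\chi\Big)-\frac{Q_{ij}}N\partial_{ij}\chi-\frac\alpha{2N}\partial_{ij}^2\chi\Big].$$
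The first three derivatives of $\log\chi$ in any entry are bounded by $K$, and $|Q_{ij}|/C\le\alpha$. By Taylor's formula and (4), the right side equals
$$\frac1{2N}\sum_{i,j}\Big(\frac{Q_{ij}^2}C-\alpha\Big)\mathbb E\,\partial_{ij}^2\chi+O\Big(\frac N{\sqrt C}\Big)\mathbb E\chi.$$

Now $\partial_{ij}^2\chi/\chi$ is a combination of the Gibbs averages of $\partial_{ij}^2\ell$ and $(\partial_{ij}\ell)^2$, and the squared Gibbs average of $\partial_{ij}\ell$. Its coefficients are bounded and do not depend on $i,j$. Also,
$$\partial_{ij}\ell=\sum_l\rho'((Mz_l-h_l)_i)\,z_{l,j}.$$
So the matrix $(\partial_{ij}^2\chi/\chi)$ is a mixture, of bounded total weight, of rank-one matrices $ab^\top$ with $a,b\in[-1,1]^N$. By (4), the first term is $O(N/C)\,\mathbb E\chi$.

Hence $\mathbb E\chi(J^1)\le e^{KN/\sqrt C}\,\mathbb E\chi(\hat J)$, conditionally on such patterns. Average over the patterns and take $K/\sqrt C<\min(c,1)$. Markov's inequality finishes the proof. ∎

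For $z\in\mathbb R^N$, let $p(z)=(\langle\xi^\mu,z\rangle)_{\mu\le P}$. Let $\zeta\in\{\pm1\}^P$ be uniform, and let $Z(\cdot)$ be an independent centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. Put
$$H(z)=p(z)\cdot\zeta+\sqrt\alpha\,Z(z).$$

**Lemma A.3 (Gaussian conditioning).** *Let $z_1,\dots,z_n$ be chosen successively. Each $z_l$ may depend on $\Xi$, on randomness independent of $G$, and on $Gz_1,\dots,Gz_{l-1}$. For each $\theta>0$ there is $c(\theta)>0$, **independent of $n$ and $P$**, such that for large $N$ the following holds with probability at least $1-e^{-c(\theta)N}$.*

*For all $z,z'$ in the span of the $z_l$ with $|z|,|z'|\le1$, and all $a\in\mathbb R^P$ with $\|a\|\le1$, the empirical law of the rows of $(\xi,\Xi a,\hat Jz,\hat Jz')$ is within $\theta$ of the law of $(\zeta_1,a\cdot\zeta,H(z),H(z'))$ in the Wasserstein distance $W_2$.*

*Proof.* Apply Gram–Schmidt to obtain $e_1,\dots,e_n$ with $|e_l|=1$, adding a new direction whenever a query is redundant. Given the past, $Ge_l$ is a standard Gaussian vector. So $\Gamma=(\Xi,Ge_1,\dots,Ge_n)$ has independent sign or Gaussian entries, and $\|\Gamma\|\le2\sqrt N$ outside probability $e^{-cN}$. On this event, each of the four vectors is $\Gamma$ times a coefficient vector of norm at most $K$.

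For fixed coefficients, the rows are independent samples from the stated law. These laws on $\mathbb R^4$ are sub-Gaussian uniformly in $n$ and $P$, so they form a relatively compact family in $W_2$. Closeness within $\theta/2$ therefore follows from matching, to a fixed accuracy, the second moment and finitely many bounded test functions. Bernstein's inequality gives a rate that depends only on $\theta$ and $\alpha$. Finally, take a union bound over a net of coefficients, whose size does not depend on $N$. ∎

By the same compactness, the empirical mean of any fixed continuous function of at most quadratic growth is then accurate up to $o_\theta(1)$. This denotes an error that vanishes as $\theta\to0$, uniformly in $n$ and $P$.

## B Proof of Lemma 4.1

The function $F'(\cdot,\alpha)$ is the convolution of a Gaussian density with an even unimodal measure. It is therefore even and strictly decreasing on $(0,\infty)$. Thus $F(\cdot,\alpha)$ is odd and strictly concave on $(0,\infty)$. Also, $F'(0,\alpha)$ is strictly decreasing in $\alpha$. These facts give the stated behavior of (1) and part 1.

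By the Hermite expansion, $R(a,a;v,w)$ is a power series in $w$ with nonnegative coefficients. This gives monotonicity and convexity. For $\beta<\infty$, the lower bound follows from $\sup_{|a|\le1}R(a,a;1,1)<1$. For $\beta=\infty$, write $Z_{1,2}=X\pm Y$, where $X,Y$ are independent with variances $\alpha(1-u/2)$ and $\alpha u/2$. Then
$$1-R(a,a;1,1-u)=2\,\mathbb P(|a+X|<|Y|)\ge b_0\sqrt u.$$

So the convex function $g(q)-q$ is negative just below $1$. It is nonnegative at $0$, since $g(0)=m_*^2$. Part 3 follows from convexity and monotonicity. ∎

Differentiating in the covariance, and using that $F'$ is even, we also obtain
$$\lambda=\alpha\,\mathbb EF'(H_*,\alpha v_*)^2,\qquad\mathbb E[F'(H_*,\alpha v_*)\mid\zeta]=U. \tag{5}$$

## C Proof of Lemma 4.2

**Localization.** Fix $C$. Give each neuron two independent clocks with uniform marks. These drive both $\sigma$ and $\sigma^{(s)}$.

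Call $i$ *regular* if exploring incoming edges from $i$ to depth $L$ meets no vertex twice, and meets no vertex with in- or out-degree above $B$. For regular $i$, define a local process on this tree by freezing the vertices at depth $L$ at their initial values.

The local and true processes agree at $i$ and its in-neighbors up to time $t_{\max}+2$, unless some path carries successive rings at depths $L,L-1,\dots,1$. For a given path this has probability at most $(2t_{\max}+4)^L/L!$. The average number of paths per vertex tends to $C^L$ in probability.

Choose $L$ large and then $B$ large. W.h.p., the fraction of irregular vertices and the average probability of this exceptional event are then as small as we wish. By uniform integrability, this remains true when vertices are weighted by their in-degrees. Since $|J_{ij}|\le\alpha$, the means and covariances of the local and true fields also agree on average, to any desired accuracy. None of these choices depends on the initial state.

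**(a)** In the local process, the pairs $(\sigma_j(t),\sigma_j^{(s)}(t))$ are independent across the in-neighbors $j$ of $i$. So, up to the localization error, the two fields at $i$ form a sum of independent vectors. Both have mean $h_i$. Their common variance and their covariance are
$$\sum_jJ_{ij}^2(1-y_j^2),\qquad\sum_jJ_{ij}^2\big(\mathbb E\sigma_j\sigma_j^{(s)}-y_j^2\big).$$
By Lemma A.1, these are within $K/\sqrt C$ of $\alpha(1-|y|^2)$ and $\alpha w_s$, on average over $i$. The sum of the third absolute moments is also $O(C^{-1/2})$ on average.

Lindeberg's replacement bound now gives a Gaussian approximation for smooth test functions. It extends to $\phi(u)$ and $\phi(u)\phi(u')$, uniformly in the mean. Indeed, these functions can be smoothed near the axes, and both Gaussian marginals have variance at least $\alpha v_*/2$. The total error is below $\eta$ for large $C$. Since $\dot y+y=\mathbb Ef$ and $1-S_s=\mathbb E\langle\phi(J\sigma),\phi(J\sigma^{(s)})\rangle$, this proves (a).

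**(b)** Let $\pi_i=\mathbb P(\sigma_i(s+1)\ne\sigma_i(s)\mid\mathcal F_s)$. The clock is silent with probability $1/e$, so $\pi_i\le1-1/e$. The conditional variance $4\pi_i(1-\pi_i)$ is thus at least $\pi_i$, and
$$D_s(s+1)\ge\frac1N\sum_i\mathbb P\big(\sigma_i(s+1)\ne\sigma_i(s)\big). \tag{6}$$
Apply this at time $s+1$. Neuron $i$ changes during $[s+1,s+2]$ if its clock rings exactly once in $[s,s+2]$, at a time $u\ge s+1$, and the update selects $-\sigma_i(s)$. In the local process, $f_i$ does not depend on the clock of $i$. So, up to the localization error, this event has probability
$$e^{-2}\int_{s+1}^{s+2}\mathbb E\,\frac{1-\sigma_i(s)f_i(u)}2\,du\ \ge\ \frac{e^{-2}}4\int_{s+1}^{s+2}\mathbb E\big(1-\mathbb E[f_i(u)\mid\mathcal F_s]^2\big)\,du.$$
Average over $i$ and use $e^{-2}/4>1/30$.

**(c)** The clocks of one neuron enter a bounded number of regular trees. McDiarmid's inequality therefore gives exponential concentration both for the average of the local values and for the fraction of exceptional events. The true and local averages differ by at most $8$ times the fraction of irregular or exceptional vertices. ∎

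## D Proof of Lemma 4.3

In Steps 1–4, the map $\Phi$, the iterates $x_j$ and typicality are defined with $\hat J$ in place of $J$. All derivatives of $F$ are bounded on $\Delta\ge\alpha v_*/2$.

**Step 1: the reference point.** For fixed $T$ and any fixed accuracy, w.o.p.,
$$p(x_j)\approx(m_*,0,\dots,0),\qquad\langle x_j,x_l\rangle\approx q_{\min(j,l)}\qquad(j,l\le T+1).$$
This follows from Lemma A.3 by induction. The field $\hat Jx_j$ has approximate law $m_*\zeta_1+\sqrt\alpha Z(x_j)$, and $F$ adds independent Gaussian noise of variance close to $\alpha(1-q_j)$. Hence $p(x_{j+1})\approx(F(m_*,\alpha),0,\dots,0)$ and $\langle x_{j+1},x_{l+1}\rangle\approx g(\langle x_j,x_l\rangle)$. Also $\langle x_0,x_l\rangle=m_*\langle\xi,x_l\rangle$.

In particular, $|\Phi(\bar x)-\bar x|^2\approx q_{T+1}-q_T$. So for any $\theta'>0$ and all large $T$, the following event $\mathcal B$ holds w.o.p.:
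$$\|\hat J\|\le K,\qquad\|p(\bar x)-(m_*,0,\dots,0)\|\le\theta',\qquad|\Phi(\bar x)-\bar x|\le\theta',\qquad\bar x\text{ is }\theta'\text{-typical}.$$
We choose $\theta'$ and $T$ in Step 4. The constants chosen before then do not depend on them.

**Step 2: one tangent vector.** Let $\mathcal D_\tau$ be the set of diagonal matrices with at most $\tau N$ nonzero entries, each lying in $\tau\mathbb Z$ and bounded by $2\sup|F'|$. This set has at most $\exp(K\tau\log(1/\tau)N)$ elements. For $E\in\mathcal D_\tau$, define
$$\mathcal L_Ez=F'\circ\hat Jz-\alpha\langle\bar x,z\rangle F''+E\hat Jz,$$
where $F'$ and $F''$ are evaluated at $(\hat J\bar x,\Delta(\bar x))$. For $E=0$ this is the Jacobian of $\Phi$ at $\bar x$, because $\partial_\Delta F=F''/2$.

Fix $E_1,\dots,E_n\in\mathcal D_\tau$. Let $z_0$ be independent and uniform on $\{|z|=1\}$, and put $z_l=\mathcal L_{E_l}z_{l-1}$. Lemma A.3 applies to the sequence $x_0,\dots,x_T,z_0,\dots,z_n$. Work on its event and on $\mathcal B$, with $\theta'\le\theta$ and $\tau\le\theta$.

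Let $z=z_l$, $z^+=z_{l+1}$ and $r=\langle\bar x,z\rangle$. The $W_2$ approximation gives $|E\hat Jz|\le K(\theta+\tau^{1/4})|z|$. The rest of $z^+$ is modeled by
$$X=F'(H_*)H(z)-\alpha rF''(H_*),$$
where we suppress the second argument $\alpha v_*$ and identify $H(\bar x)$ with $H_*$ up to an error $o_\theta(1)$. The Gaussian parts of $H(\bar x)$ and $H(z)$ have covariance $\alpha r$. Gaussian integration by parts and (5) give
$$\mathbb E[\zeta X]=Up(z),\qquad\mathbb E[F(H_*)X]=\lambda r+p_1(z)\,\mathbb E[\zeta_1FF'],$$
$$\alpha\,\mathbb E[F'(H_*)^2Z(z)^2]=\lambda|z|^2+\alpha^2r^2\,\mathbb E[(F'^2)''].$$
Since $\bar x$ is within $\theta$ of $\Phi(\bar x)$, we obtain, entrywise,
$$\begin{pmatrix}\|p(z^+)\|\\|\langle\bar x,z^+\rangle|\\|z^+|\end{pmatrix}\le\begin{pmatrix}U&0&0\\K&\lambda&0\\K&K&\sqrt\lambda\end{pmatrix}\begin{pmatrix}\|p(z)\|\\|\langle\bar x,z\rangle|\\|z|\end{pmatrix}+o_\theta(1)|z|.$$
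The matrix has spectral radius below one by Lemma 4.1. Fix $\theta$ small enough. Then $|z_n|\le K_0\varrho^n$, with $K_0$ and $\varrho<1$ independent of $n$, $T$ and $\tau$.

**Step 3: all tangent vectors.** Let $\mathcal A=\mathcal L_{E_n}\cdots\mathcal L_{E_1}$ and $a=2K_0\varrho^n$. Choose $n$ so that $a\le1/2$ and $a^2\le c(\theta)/4$.

Suppose $\|\mathcal A\|>1/2$, and let $e$ be a top right singular vector with $|e|=1$. Then $|\mathcal Az_0|>K_0\varrho^n$ whenever $|\langle z_0,e\rangle|>a$. For large $N$, this spherical cap has probability at least $e^{-a^2N}$. Since $z_0$ is independent of $\mathcal A$ and $\mathcal B$, Step 2 gives
$$\mathbb P(\mathcal B,\ \|\mathcal A\|>1/2)\le e^{a^2N-c(\theta)N}.$$
For small $\tau$ there are at most $e^{c(\theta)N/4}$ sequences $E_1,\dots,E_n$. So w.o.p. every such product has norm at most $1/2$.

**Step 4: a contracting norm.** On this event, define
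$$|z|_*=\sup_{j\ge0}\ \sup_{E_1,\dots,E_j\in\mathcal D_\tau}2^{j/n}|\mathcal L_{E_j}\cdots\mathcal L_{E_1}z|.$$
Then $|z|\le|z|_*\le M|z|$, with $M=2K^n$ independent of $\tau$. Also $|\mathcal L_Ez|_*\le(1-2\gamma)|z|_*$, where $2\gamma=1-2^{-1/n}$.

Let $x=\bar x+z$ with $|z|\le\tau^2$. In coordinate $i$, the divided difference of $F(\cdot,\Delta(\bar x))$ between $(\hat J\bar x)_i$ and $(\hat Jx)_i$ differs from $F'_i$ by at most $K|(\hat Jz)_i|$. Round these differences toward zero in $\tau\mathbb Z$. At most $K\tau^2N\le\tau N$ of them remain nonzero, so they form some $E\in\mathcal D_\tau$. Expanding also in $\Delta$ gives
$$|\Phi(x)-\Phi(\bar x)-\mathcal L_Ez|\le K\tau|z|+K|z|^2.$$
Fix $\tau$ small enough in terms of $M$ and $\gamma$. Then
$$|\Phi(x)-\Phi(\bar x)|_*\le(1-\gamma)|x-\bar x|_*\qquad\text{whenever }|x-\bar x|\le\tau^2. \tag{7}$$

Choose $\varepsilon$ so that $3M\varepsilon$ is below $\tau^2$ and below a small multiple of $\delta$. Put $\eta_1=\gamma\varepsilon/(16M)$. Choose $\theta'\le\min(\theta,\eta_1)$, and then $T$ as in Step 1, with $q_*-q_T\le\varepsilon^2/4$.

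For a step size $b\le1$, consider any sequence satisfying
$$|u_0-\bar x|\le2\varepsilon,\qquad|u_{l+1}-(1-b)u_l-b\,\Phi(u_l)|\le b\eta_1. \tag{8}$$
By (7) and induction,
$$|u_l-\bar x|_*\le2M\varepsilon\,e^{-\gamma bl}+\varepsilon/8.$$
So every $u_l$ is $(\delta/4)$-typical and within $\delta/4$ of $\bar x$. Moreover, $|u_l-\bar x|\le\varepsilon/4$ once $bl\ge k_0:=\lceil\gamma^{-1}\log(16M)\rceil$.

**Step 5: return to the sparse network.** Fix $\eta'>0$. Apply Lemma A.2 to the pairs with $d(h,h')>K|z-z'|+2\eta'$, where $K$ is the bound on $\|\hat J\|$. For large $C$, w.h.p.,
$$d(Jz,Jz')\le K|z-z'|+2\eta'\qquad\text{for all }z,z'\in[-1,1]^N. \tag{9}$$
Since $F$ is bounded and Lipschitz, $|F(h,\Delta)-F(h',\Delta)|\le Kd(h,h')$.

Take $\eta$, $\eta'$ and $b$ small, with $1/b$ an integer. By (9), the samples $u_l=x(bl)$ of any path in the statement satisfy the recursion in (8), for the sparse map $\Phi$, with error at most $b\eta_1/2$.

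Let $\Theta$ consist of the lists $x_0,\dots,x_T,u_0,\dots,u_{(k+1)/b}$, each vector $z$ paired with a field $h$, that satisfy the following conditions when $h$ is used in place of $Jz$:

- $x_0=m_*\xi$ and $x_{j+1}=\Phi(x_j)$;
- $|u_0-x_T|\le\varepsilon$, and the recursion in (8) holds with error at most $b\eta_1/2$;
- some $u_l$ is not $(\delta/2)$-typical or not within $\delta/2$ of $x_T$, or else $|u_{k/b}-x_T|>\varepsilon/2$.

Suppose every field of such a list is within $d$-distance $\eta_2$ of the corresponding $\hat Jz$. Then its $x_T$ is within $K^T\eta_2$ of the Gaussian reference point. For small $\eta_2$, the $u_l$ satisfy (8) in the Gaussian model, and Step 4 contradicts the third condition. So w.o.p. there is no such list.

Lemma A.2 now excludes these lists for $J$. Inequality (9) extends the conclusions to the times between samples. ∎

## E Proof of Lemma 4.4

Start from a good state. Apply Lemma 4.2 with $t_{\max}=2k+1$, and with $\eta$ chosen small after $\delta$ and $k$.

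**The expected state stays trapped.** Take $\delta\le v_*/4$. As long as $1-|y|^2\ge v_*/2$, the path $y(k+\cdot)$ is an approximate solution in the sense of Lemma 4.3. At a first time where equality holds, we could continue the path by the exact flow. Lemma 4.3 would then make $y$ typical at that time, which is a contradiction. Hence $y$ is $\delta$-typical and within $\delta$ of $\bar x$ on $[k,2k+1]$, and
$$|y(2k)-\bar x|\le\varepsilon/2. \tag{10}$$

On this interval, put $q=|y(t)|^2$, $h=Jy(t)$ and
$$g_t(w)=\frac1N\sum_iR(h_i,h_i;1-q,w),\qquad0\le w\le1-q.$$
This function is convex, and $g_t(0)=|\Phi(y(t))|^2$. Note that $\mathbb ER(H_*,H_*;v_*,w)=g(q_*+w)$. The function $R$ is uniformly continuous when its variance argument lies in $[v_*/2,1]$. Typicality therefore gives
$$\sup_w|g_t(w)-g(q+w)|=o_\delta(1). \tag{11}$$

**The network keeps moving.** By Lemma 4.2(a) and (11), we have $S_s\ge1-g(1-D_s)-\kappa$ for small $\delta$ and $\eta$. By Lemma 4.1 and (3),
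$$D_s(t)\ge\kappa\quad\Longrightarrow\quad S_s(t)\ge100\kappa. \tag{12}$$
Suppose $D_s(s+1)\ge\kappa$ for an integer $s\in[k,2k-1]$. By (2) and (12), $D_s$ cannot fall below $\kappa$ on $[s+1,2k+1]$. Lemma 4.2(b) then gives $D_{s+1}(s+2)\ge2\kappa$. Starting the induction at $s=k$, we get
$$D_k(t)\ge\kappa\ \text{ on }[k+1,2k],\qquad D_{2k}(2k+1)\ge2\kappa. \tag{13}$$

**The past is forgotten.** By Lemma 4.1,
$$\lambda_0:=\frac{g(1-\kappa)-q_*}{1-\kappa-q_*}<1.$$
By (11), for small $\delta$ the chord of $g_t$ over $[0,1-q-\kappa]$ has slope at most $\lambda_1=(1+\lambda_0)/2$. By (13), $w_k(t)$ lies in this interval for $t\in[k+1,2k]$. Convexity, (2) and Lemma 4.2(a) give
$$\dot w_k\le-w_k+g_t(w_k)-g_t(0)+3\eta\le-(1-\lambda_1)w_k+3\eta.$$
For large $k$ and small $\eta$, it follows that $w_k(2k)\le\varepsilon^2/8$.

**Renewal.** Let $y^+$ and $D^+$ refer to the process restarted from $\sigma(k)$. By the Markov property,
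$$|y^+(k)-y(2k)|^2=\mathbb E\big[\langle\sigma(2k)-y(2k),\ \sigma^{(k)}(2k)-y(2k)\rangle\mid\mathcal F_k\big],$$
$$D_k^+(k+1)=1-\mathbb E\big[\langle\sigma(2k+1),\sigma^{(2k)}(2k+1)\rangle\mid\mathcal F_k\big].$$
Their means are $w_k(2k)$ and $D_{2k}(2k+1)$. The two inner products concentrate exponentially by Lemma 4.2(c). They are bounded, so by Markov's inequality their conditional expectations do too.

Thus, with probability at least $1-e^{-cN}$, we have $|y^+(k)-y(2k)|\le\varepsilon/2$ and $D_k^+(k+1)\ge\kappa$. Together with (10), this says that $\sigma(k)$ is good. ∎

## F Proof of Lemma 4.5

For fixed $C$, the in-neighborhoods converge locally, in probability, to a Poisson$(C)$ tree with independent patterns, cues and clocks at its vertices. By the localization in Appendix C, at fixed times all the averages below converge in probability to expectations at the root $o$. This includes averages involving $x_j$, which is a local function once the scalars $|x_l|^2$, $l<j$, have converged. We therefore work on the tree. There (2), (6) and Lemma 4.2(b), with $\eta=0$, hold by the same proofs.

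Let $X$ be a finite vector of variables of the form $\sigma(t)$, $\sigma^{(s)}(t)$ or $x_j$ at one vertex. Given the patterns and cue at the root, the field $\sum_{i\to o}Q_{oi}X_i/C$ is compound Poisson, with the following properties.

- Its mean is $\xi_o\,\mathbb E[\xi X]$. The other patterns contribute nothing, because flipping $\xi^\mu$ globally, for $\mu\ne1$, leaves $X$ unchanged.
- Its covariance is $\frac PC\,\mathbb EXX^\top+\frac2C\sum_{\mu<\nu}\xi_o^\mu\xi_o^\nu\,\mathbb E[\xi^\mu\xi^\nu XX^\top]$. By Bessel's inequality, the second term is $O(1/C)$ in $L^2$.
- The third absolute moment of its jump measure is $O(C^{-1/2})$.

So as $C\to\infty$, the field is approximately $\xi_o\mathbb E[\xi X]+\mathcal N(0,\alpha\,\mathbb EXX^\top)$, uniformly in time.

Put $m_C(t)=\mathbb E\xi_o\sigma_o(t)$ and $a_j(t)=\mathbb E\sigma_o(t)x_{j,o}$. As in Step 1 of Appendix D, $\mathbb E\xi_ox_{j,o}\to m_*$ and $\mathbb Ex_{j,o}^2\to q_j$. Up to errors that vanish as $C\to\infty$,
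$$\dot m_C=-m_C+F(m_C,\alpha),\qquad S_s=1-R(m_C,m_C;1,1-D_s),$$
$$\dot a_{j+1}=-a_{j+1}+R(m_C,m_*;1,a_j).$$
The first relation and Grönwall's inequality give the overlap claim.

Next, apply (6) and consider the event of exactly one ring in $[0,1]$. By (3),
$$D_0(1)\ge\frac{1-F(1,\alpha)}{2e}-o(1)\ge2\kappa.$$
The second relation gives (12). The induction of Appendix E then shows that $D_k(k+1)\ge2\kappa$, and that $D_0(t)\ge\kappa$ for $t\ge1$.

Now take $C\to\infty$ and then $t\to\infty$, so that $m_C(t)\to m_*$. Put $q(t)=1-D_0(t)$, the limit of $|y(t)|^2$. For $t\ge1$ it satisfies $q\le1-\kappa$, and by (2) it satisfies $\dot q\le g(q)-q+o(1)$. Lemma 4.1 gives $\limsup q(t)\le q_*$.

Also $a_0=m_*m_C\to q_0$, so the third relation gives $a_j\to q_j$ by induction on $j$. The limit of $|y(t)-\bar x|^2$ is $q(t)-2a_T(t)+\mathbb Ex_{T,o}^2$. Its upper limit is therefore at most $q_*-q_T\le\varepsilon^2/4$.

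For large $k$ and then large $C$, both conditions for goodness hold strictly on the tree. Hence they hold w.h.p. in the finite network. ∎

## G Proof of Theorems 4.1 and 4.2

Choose $\delta\le\omega/20$ small enough for Lemma 4.4. Choose $k$ large enough for Lemmas 4.4 and 4.5, and so that $|m(t)-m_*|\le\delta$ for $t\ge k$. Then take $C$ large.

The cue is good w.h.p. By Lemma 4.4, the Markov property and a union bound, w.h.p. $\sigma(jk)$ is good for every $j\le e^{cN}+1$, provided $c>0$ is small enough. An absorbing state has $D_k(k+1)=0$ and is not good. So none is reached by time $e^{cN}$.

For $t\ge k$, condition on $\sigma(jk)$, where $t-jk\in[k,2k]$. If this state is good, Lemmas 4.4 and 4.2(c) show that for any $z\in[-1,1]^N$ independent of the updates,
$$|\langle z,\sigma(t)\rangle-\langle z,\bar x\rangle|\le2\delta \tag{14}$$
outside an event of exponentially small probability. The point $\bar x$ is $\delta$-typical by Lemma 4.3.

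Taking $z=\xi$ gives $|\langle\xi,\sigma(t)\rangle-m(t)|\le4\delta$. Taking $z=\tilde\sigma(t)$, and then applying (14) to the second run with $z=\bar x$, gives $|\langle\sigma(t),\tilde\sigma(t)\rangle-q_*|\le5\delta$.

After decreasing $c$, these bounds hold simultaneously at all $t\in\delta\mathbb N\cap[k,e^{cN}]$. Lemma 4.5 covers the finitely many grid times before $k$. Finally, by a Poisson tail bound, w.h.p. each run has at most $2\delta N$ rings in every grid interval up to time $e^{cN}$. Within such an interval, the two overlaps change by at most $4\delta$ and $8\delta$, respectively. Both theorems follow. ∎
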